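# Hitting a gamma-funnel with two exact distances, after a small change of norm

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper determines how little feedback a random search needs in order to escape a theorem of Millar (1988). Let $B$ be a separable, infinite dimensional, real Banach space with norm $|\cdot|$, and let $Y_1,Y_2,\dots$ be i.i.d. in $B$. Millar showed that, for any integers $\lambda_n\uparrow\infty$ and any $\gamma>0$, the unit ball contains points $\theta_0$ such that, almost surely,

$$\min_{i\le\lambda_n}|Y_i-\theta_0|>n^{-\gamma}\quad\text{for all large }n.\tag{1.1}$$

Now let the search learn the exact distance from $\theta_0$ to some of its points before it chooses the others. Each distance is one equation in infinitely many unknowns, so one might expect (1.1) to survive any finite number of such evaluations.

We show that it survives *one* evaluation per search, in every norm, and that it need not survive *two*. For each $\eta>0$, the norm of $B$ can be changed by a factor of at most $1+\eta$ so that the following holds. Given $\delta>0$, there are random points $Y_1,Y_2$ in the unit ball, and a point $Y_3$ computed from the random choices and the two distances, with

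$$P\{Y_3=\theta_0\}\ge1-\delta\quad\text{for every }\theta_0\in B.\tag{1.2}$$

In particular (1.1) fails at every $\theta_0$, with $\lambda_n=3$.

Both kinds of behavior occur among classical norms. In Lorentz sequence spaces with strictly decreasing, nonsummable weights, two evaluations locate any point of the unit ball to any prescribed accuracy, with probability $1-\delta$. In $\ell_1$, $c_0$ and $C[0,1]$, with their usual norms, (1.1) survives any prescribed number of evaluations.

Infinite dimension, which causes (1.1), is also what makes (1.2) possible. For the most favorable norm, the least number of evaluations that finds every point exactly, with probability arbitrarily near one, is

$$3\quad\text{if }3\le\dim B<\infty,\qquad\qquad 2\quad\text{if }\dim B=\infty.\tag{1.3}$$

Section 2 gives the definitions, the statistical setting and earlier work. The examples are constructed in section 3, and the lower bounds are proved in section 4.

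## 2. Adaptive searches and their statistical setting

Minimum distance procedures require the minimization of a criterion such as $\hat D_n(y)=n^{1/2}|\hat P_n-y|$, where $\hat P_n$ is the empirical measure. Typically the criterion stays bounded only on balls of radius $cn^{-\gamma}$ about an unknown $\theta_0$. Millar calls this family of balls a $\gamma$-funnel, and (1.1) says that a simple Monte Carlo search can miss it forever. He notes that certain searches which are not i.i.d. do better; those use the data through the bootstrap. Here the only guide is the criterion itself, and we take the simplest one, $n^\gamma|y-\theta_0|$.

A *search* with $\lambda$ points consists of a random seed $\omega$, with values in a standard Borel space, and Borel maps $\phi_1,\dots,\phi_\lambda$ into $B$. Applied to a target $\theta$, it produces

$$Y_i=\phi_i(\omega,D_1,\dots,D_{i-1}),\qquad D_i=|\theta-Y_i|.\tag{2.1}$$

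Neither the maps nor the law of $\omega$ depend on $\theta$. The search *uses $k$ evaluations* if its points depend on no values other than $D_1,\dots,D_k$. An i.i.d. search uses none. In a sequence of searches, the $n$th has points $Y_{n1},\dots,Y_{n\lambda_n}$ and sees only its own values.

**Example 2.1.** Suppose the observations are positive integers. Write $x_1^*\ge x_2^*\ge\cdots$ for the ordered absolute values of a null sequence $x$, and measure lack of fit by

$$|x|_w=\sum_kw_kx_k^*,\qquad 1=w_1\ge w_2\ge\cdots\ge0.\tag{2.2}$$

This is the Lorentz norm, known in statistics as the sorted $\ell_1$ norm (Bogdan et al., 2015). Constant weights give the total variation norm, for which no budget of evaluations reaches all funnels (Theorem 3). The weights $w_k=(1+\eta/k)/(1+\eta)$ alter the criterion by a factor of at most $1+\eta$, and two evaluations then suffice (Theorem 2).

The closest earlier work concerns measurement by arbitrary continuous functions on $R^m$. Krieg, Novak and Ullrich (2024) recover a vector to any accuracy from $\lceil\log_2m\rceil+1$ adaptive measurements, and Ullrich (2026) shows that a deterministic method needs at least $\log_2(m+1)$. Remark 5 of the former paper observes that one *random* continuous measurement, designed for the desired accuracy, gives an approximation with high probability. In (1.2) the measurements are distances in one fixed norm, the dimension is infinite, and recovery is exact. Theorem 3 shows that one distance cannot do what one continuous measurement does.

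For distances themselves, Fernández, Woodruff and Yasuda (2019) study the recovery of a lattice point from $\ell_p$ queries, and Gehér (2015) studies when distances to $d+1$ fixed points determine a point of their convex hull in a $d$-dimensional normed space. In both settings the number of distances grows with the dimension.

Several ingredients below are borrowed. Reading many unknowns from the digits of one number is an old device of coin weighing. That signs of linear functionals give the direction of a vector, while a known random offset restores its length, is familiar from one-bit sensing (Knudson, Saab and Ward, 2016). The lower bounds use the standard method of averaging over a random target, built scale by scale as in Millar's proof.

## 3. Locating a point by two distances

**Theorem 1.** *Let $B$ be a separable, infinite dimensional, real Banach space, and let $\eta>0$. There exist a norm with $|x|\le\|x\|\le(1+\eta)|x|$, a vector $v$, a bounded random vector $Y=Y(\omega)$ and a constant $C$ with the following property. For each $s>0$ there is a Borel map $T_s$ such that*

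$$P\{T_s(\omega,\|\theta-Y\|,\|\theta-Y+sv\|)=\theta\}\ge1-Cs\quad\text{for every }\theta\in B.$$

By homogeneity we may shrink $Y$ and $v$ so that $Y_1=Y$ and $Y_2=Y-sv$ lie in the unit ball for all $s\le1$. This gives (1.2). Taking $s=2^{-n}$ and applying the Borel–Cantelli lemma gives the following.

**Corollary 3.1.** *For this norm there is a sequence of three-point searches such that, for every $\theta\in B$, almost surely $Y_{n3}=\theta$ for all large $n$.*

**Proof of Theorem 1.** We use an elementary lemma, proved at the end of the section.

**Lemma 3.1.** *Let $S_0,S_1,\dots$ be nonempty finite sets of reals, and let $\varepsilon_0,\varepsilon_1,\dots$ be positive. There are $a_j\in(0,\varepsilon_j]$, with $a_0=\varepsilon_0$, such that $\sum a_jt_j$ converges uniformly for $(t_j)\in\prod S_j$, and distinct sequences have distinct sums.*

*Step 1: a norm with finitely many slopes.* Choose $v\in B$ and $v^*\in B^*$ with $|v|=|v^*|=v^*(v)=1$, and an integer $L\ge2/\eta$. For integers $|k|\le L$ put

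$$F_k=\{f\in B^*:|f|\le1+1/L,\ f(v)=k/L\},\qquad N(x)=\max_k\sup_{f\in F_k}f(x).$$

Any $f$ with $|f|\le1$ can be moved into some $F_k$ by adding $cv^*$, where $|c|\le1/L$ and we may require either $c\ge0$ or $c\le0$. Also $F_{-k}=-F_k$. Hence $N$ is a norm and

$$|x|\le N(x)\le(1+\eta/2)|x|.$$

For each $x$, the function $t\mapsto N(x+tv)$ is a maximum of $2L+1$ affine functions with slopes $k/L$. It therefore has at most $2L$ corners.

*Step 2: construction of $\|\cdot\|$.* Let $z_1=v,z_2,z_3,\dots$ be dense in the unit sphere, and let $U_i$ be independent and uniform on $[-1,1]$. Put

$$Z=\sum_i2^{-i}U_iz_i,\qquad \sigma(g)=\sup_i2^{-i}|g(z_i)|.$$

Then $\sigma$ is a norm on $B^*$. Conditioning on all but one $U_i$ shows that

$$P\{|g(Z)-c|\le t\}\le t/\sigma(g)\qquad(g\ne0,\ c\in R,\ t\ge0).\tag{3.1}$$

Since $B/Rv$ is separable, there is a countable set $G\subset B^*$, closed under rational linear combinations, whose common kernel is the line $Rv$. List its nonzero members as $g_1,g_2,\dots$, *each appearing infinitely often*. Tilt them slightly, setting

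$$f_j=g_j+\beta_jv^*,\qquad\beta_j=2^{-j-1}\min\{1,\sigma(g_j)\}.$$

Then $f_j(v)=\beta_j>0$ and $\sigma(f_j)\ge\sigma(g_j)/2\ge2^j\beta_j$.

Apply Lemma 3.1 with $S_0=\{k/L:|k|\le L\}$ and $\varepsilon_0=1$, and with $S_j=\{\pm\beta_j\}$ and $\varepsilon_j=2^{-j-1}\eta/|f_j|$ for $j\ge1$. Define

$$\|x\|=N(x)+\sum_{j\ge1}a_j|f_j(x)|.\tag{3.2}$$

This norm lies between $|x|$ and $(1+\eta)|x|$.

Fix $s>0$. Call $x$ *regular* if $x\notin Rv$, $N$ is affine on the segment $[x,x+sv]$, and no $f_j$ vanishes on that segment. The regular points form a Borel set. For every $u\in B$,

$$P\{u-Z\text{ is not regular}\}\le(2L+1)s.\tag{3.3}$$

Indeed, $u-Z\in Rv$ has probability zero, by (3.1) for $g_1$. Given $U_2,U_3,\dots$, the point $u-Z$ is uniform on a segment of length one parallel to $v$, so each of the corners spoils regularity with probability at most $s$. Finally, $f_j$ can vanish on the segment only if $|f_j(u-Z)|\le s\beta_j$, and by (3.1) this has probability at most $2^{-j}s$.

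*Step 3: two values determine a ray.* For regular $x$ the norm (3.2) is affine on $[x,x+sv]$, with slope

$$b=\frac{\|x+sv\|-\|x\|}{s}=t_0+\sum_{j\ge1}a_j\beta_j\operatorname{sign}f_j(x),\qquad t_0\in S_0.\tag{3.4}$$

By Lemma 3.1, $b$ determines all of these signs. Also $b\ne0$, since otherwise negating every term would give a second representation of $0$.

Let $x,x'$ be regular, with the same norm $D$ and the same slope $b$, and put $p=(D/b)v$. We claim that

$$x'-p=r(x-p)\quad\text{for some }r>0.\tag{3.5}$$

The images of $x,x'$ in $B/Rv$ are nonzero. Suppose they are not positive multiples of each other. Then some $g\in G$ has $g(x)>0>g(x')$. This is clear if they are negative multiples; if they are independent, the pairs $(g(x),g(x'))$, $g\in G$, are dense in $R^2$. Since $\beta_j\to0$, we get $f_j(x)>0>f_j(x')$ for a large $j$ with $g_j=g$. This contradicts the equality of the signs.

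Hence $x'=rx+tv$ for some $r>0$ and real $t$. By homogeneity, the convex function $\tau\mapsto\|x+\tau v\|$ has right derivative $b$ both at $0$ and at $t/r$. It is therefore affine between these points, and

$$D=\|x'\|=r\|x+(t/r)v\|=rD+bt.$$

Thus $tv=(1-r)p$, which is (3.5).

*Step 4: marking the scale.* Only this step needs infinite dimension. Dvoretzky's theorem (1961) says that every infinite dimensional Banach space contains, for each $m$, a subspace $2$-isomorphic to $\ell_2^m$. Apply it to $\{f\in B^*:f(v)=0\}$ with $m=m_k=2^k(k!)^2$. We obtain functionals $\psi_{k1},\dots,\psi_{km_k}$ of norm one, vanishing at $v$, with $|\sum_i\alpha_i\psi_{ki}|\le2(\sum_i\alpha_i^2)^{1/2}$ for all real $\alpha_i$. By duality,

$$\sum_i\psi_{ki}(x)^2\le4|x|^2\qquad(x\in B).\tag{3.6}$$

Choose $u_{ki}\in B$ with $|u_{ki}|\le2$ and $\psi_{ki}(u_{ki})=1$. Let $J_k$ be uniform on $\{1,\dots,m_k\}$, with all the $U_i$ and $J_k$ independent; together they form the seed $\omega$. Put

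$$Y=Z+\sum_{k\ge1}u_{kJ_k}/k!,\qquad\Psi_k=k!\,\psi_{kJ_k}.$$

Fix $\theta$, and let $X_k=\theta-Z-\sum_{l<k}u_{lJ_l}/l!$. This vector is independent of $J_k$, and $|X_k|\le|\theta|+5$. By (3.6),

$$E\,\Psi_k(X_k)^2\le4(|\theta|+5)^2\,2^{-k},$$

so $\Psi_k(X_k)\to0$ almost surely. The $k$th term of the series for $Y$ contributes $-1$ to $\Psi_k(\theta-Y)$. The later terms contribute at most $2\,k!\sum_{l>k}1/l!\le2/k$ in absolute value. Consequently

$$\Psi_k(\theta-Y)\to-1\quad\text{almost surely}.\tag{3.7}$$

*Step 5: recovery of $\theta$.* Let $\Gamma$ be the Borel set of pairs $(\omega,x)$ for which $x$ is regular and $\Psi_k(x)\to-1$. The map

$$(\omega,x)\mapsto(\omega,\|x\|,\|x+sv\|)$$

is one-to-one on $\Gamma$. Indeed, two points with the same image satisfy (3.5). Since $\Psi_k(p)=0$, this gives $\Psi_k(x')=r\Psi_k(x)$, and in the limit $r=1$.

A one-to-one Borel map between standard Borel spaces has a Borel range and a Borel inverse (Kechris, 1995, 15.2). Define $T_s$ to be $Y(\omega)+x$ on the range and $0$ elsewhere. By (3.7), and by (3.3) applied conditionally on the $J_k$, the pair $(\omega,\theta-Y)$ lies in $\Gamma$ with probability at least $1-(2L+1)s$. On that event $T_s$ returns $\theta$. ∎

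For the norms of Example 2.1, a similar method gives approximate recovery with no change of norm.

**Theorem 2.** *Let $1=w_1>w_2>\cdots>0$ and $\sum w_k=\infty$, and let $B=\{x\in c_0:|x|_w<\infty\}$ with the norm (2.2). For all $\varepsilon,\delta\in(0,1)$ there is a three-point search, whose points need not lie in the unit ball, such that*

$$P\{|Y_3-\theta|_w\le\varepsilon\}\ge1-\delta\quad\text{whenever }|\theta|_w\le1.$$

**Proof.** Note that $|x|_w\le\sum|x_j|$ and $x_k^*\le|x|_w/(w_1+\cdots+w_k)$. Thus, on any ball, the number of coordinates exceeding a given positive level is bounded.

*Step 1: reference coordinates.* Put $\alpha=\varepsilon/8$ and $q=1-\alpha$. For $k\ge0$ choose disjoint finite sets $I_k$ of integers greater than $k$, and let $J_k$ be uniform on $I_k$. If the $I_k$ are large enough then, for every $\theta$ in the unit ball,

$$|\theta_{J_k}|\le\alpha2^{-k-1}\quad\text{for all }k\tag{3.8}$$

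with probability at least $1-\delta/2$.

Let $Z$ be independent of the $J_k$, with independent coordinates $Z_j$ uniform on $[-\sigma_j,\sigma_j]$, where $\sigma_j=\alpha2^{-j}$. Writing $e_j$ for the unit vectors, put

$$Y_1=Z-\sum_{k\ge0}3q^ke_{J_k},\qquad x=\theta-Y_1.$$

Then $|x|_w\le2+3/\alpha$. On the event (3.8),

$$(3-2\alpha)q^k\le|x_{J_k}|\le(3+2\alpha)q^k.\tag{3.9}$$

*Step 2: reading the ranks.* Put $\delta_j=\delta2^{-j-2}$ and $t_j=\delta_j\sigma_j/2$. Let $K_j\ge1$ be an integer bounding the number of coordinates of modulus at least $t_j$, on the ball of radius $2+3/\alpha$. Put $d_j=t_j/K_j$.

Condition on everything except $Z_j$. The chance that $|x_j|<2t_j$ is at most $\delta_j$. The chance that $|x_j|$ is within $d_j$ of some other $|x_i|\ge t_j$ is at most $2K_jd_j/\sigma_j=\delta_j$. Hence, with probability at least $1-\delta/2$,

$$|x_j|\ge2t_j\quad\text{and}\quad\big||x_j|-|x_i|\big|\ge d_j\qquad\text{for all }j\text{ and all }i\ne j.\tag{3.10}$$

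On this event $|x_j|$ has a well defined rank $\rho_j\le K_j$.

Lemma 3.1, applied to $S_j=\{\pm w_1,\dots,\pm w_{K_j}\}$, gives nonrandom coefficients $0<h_j\le d_j/3$. Put $Y_2=Y_1-h$. Under (3.10), $x$ and $x+h$ have the same signs and ranks, so

$$D_2-D_1=\sum_jh_jw_{\rho_j}\operatorname{sign}x_j.$$

As the weights are distinct, this number determines every sign and every rank.

*Step 3: reconstruction.* Assume (3.8) and (3.10). If $j$ is not one of the $J_k$, then $x_j=\theta_j-Z_j$ and $0<|x_j|\le2<|x_{J_0}|$. The ranks reveal the least $k\ge1$ with $|x_{J_k}|<|x_j|$. By (3.9),

$$(3-2\alpha)q^k\le|x_j|\le(3+2\alpha)q^{k-1}.$$

Give $Y_3$ the $j$th coordinate $(3-2\alpha)q^k\operatorname{sign}x_j$, which differs from $x_j$ by at most $3\alpha|x_j|$. Give it the coordinate $0$ at each $J_k$. (Whenever this recipe fails to define an element of $B$, put $Y_3=0$.) The norm is monotone in the moduli of the coordinates, so

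$$|Y_3-\theta|_w\le3\alpha|\theta-Z|_w+|Z|_w+\sum_k|\theta_{J_k}|\le8\alpha=\varepsilon.\qquad∎$$

**Proof of Lemma 3.1.** Let $\Delta_i$ be the least gap in $S_i$, or $1$ if $S_i$ is a singleton, and let $M_i=\max_{t\in S_i}|t|$. Choose $a_j\le\varepsilon_j$ successively so that $2a_jM_j\le3^{i-j}a_i\Delta_i$ for all $i<j$. The series then converges uniformly. If two sequences first differ at $i$, their $i$th terms differ by at least $a_i\Delta_i$, while their tails differ by at most $a_i\Delta_i/2$. ∎

## 4. Searches that must fail

**Theorem 3.** *Let $r_n>0$ tend to zero, and for each $n$ let a search with $\lambda_n<\infty$ points be given. Suppose that either*

*(i) $B$ is separable and infinite dimensional, and each search uses one evaluation; or*

*(ii) $B$ is $\ell_1$, $c_0$ or $C[0,1]$ with its usual norm, and the searches are unrestricted.*

*Then there is a target $\theta_0$ with $|\theta_0|\le1$ for which*

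$$\sum_nP\{\min_{i\le\lambda_n}|Y_{ni}-\theta_0|\le r_n\}<\infty.\tag{4.1}$$

With $r_n=n^{-\gamma}$, the Borel–Cantelli lemma turns (4.1) into (1.1).

**Proof.** We need two lemmas, whose proofs follow this one.

**Lemma 4.1.** *Let $E\subset B$ be a subspace of dimension $m$, and let $\xi$ be uniform on $\{x\in E:|x|\le16\kappa\}$. If $\operatorname{dist}(y,E)\le\kappa$ and $c:R\to B$ is Borel, then*

$$P\{|\xi-c(|\xi-y|)|\le\kappa\}\le65\cdot2^{-m}.$$

**Lemma 4.2.** *Given $\lambda$ and $\delta>0$, there are an integer $m$ and a random vector $\xi$ in the unit ball of $\ell_1^m$ such that every nonrandom search with $\lambda$ points comes within $1/8$ of the target $\xi$ with probability at most $\delta$.*

In each case we construct a random target $\theta$ in the unit ball, independent of the seeds, for which the series (4.1) converges. Fubini's theorem then supplies $\theta_0$.

*Case (i).* Put $\kappa_k=40^{-k}$ and $\mathcal N_k=\{n:\kappa_{k+1}<r_n\le\kappa_k\}$ for $k\ge1$. These finite sets cover all large $n$. The law of $Y_{n1}$ does not depend on the target. By separability we can therefore choose finite dimensional subspaces $E_1\subset E_2\subset\cdots$ such that, for $n\in\mathcal N_k$,

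$$P\{\operatorname{dist}(Y_{n1},E_k)>\kappa_k/2\}\le2^{-n},\qquad65\lambda_n2^{-\dim E_k}\le2^{-n}.$$

Let $\theta=\sum\xi_k$, where the $\xi_k$ are independent and $\xi_k$ is uniform on the ball of radius $16\kappa_k$ in $E_k$. Then $|\theta|<1$ and $|\sum_{l>k}\xi_l|\le\kappa_k/2$.

For $n\in\mathcal N_k$, condition on the seed and on all $\xi_l$ with $l\ne k$. Outside an event of probability $2^{-n}$, the point $y=Y_{n1}-\sum_{l\ne k}\xi_l$ is within $\kappa_k$ of $E_k$. Every search point is a Borel function of $|\xi_k-y|$. By Lemma 4.1, the $n$th term of (4.1) is at most $2^{1-n}$.

*Case (ii).* Now put $\mathcal N_k=\{n:2^{-k-4}<r_n\le2^{-k-3}\}$ and $\theta=\sum_{k\ge1}2^{-k}\xi_k$. The $\xi_k$ will be independent, of norm at most one, and carried by fixed disjoint sets. For $n\in\mathcal N_k$, condition as before.

In $\ell_1$, each value is the distance on the $k$th block of coordinates plus a known number. The search thus restricts to a nonrandom search for $2^{-k}\xi_k$. Lemma 4.2 provides a $\xi_k$ that makes the $n$th term at most $2^{-n}$ for all $n\in\mathcal N_k$.

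In $c_0$ or $C[0,1]$ we count answers, as do Fernández, Woodruff and Yasuda (2019). Let $\xi_k$ be a sum of $m$ disjointly supported unit vectors with independent fair signs. For a given $y$, the value $|\theta-y|$ is the maximum of a constant and $m$ numbers, each depending on one sign. It has at most $2m+1$ possible values, so at most $\lambda_n(2m+1)^{\lambda_n}$ search points can occur. Each is within $r_n$ of at most one of the $2^m$ equally likely targets. For large $m$, the $n$th term is again at most $2^{-n}$ for all $n\in\mathcal N_k$. ∎

**Proof of Lemma 4.1.** Take $\kappa=1$, and normalize volume in $E$ so that its unit ball has volume one. Choose $p\in E$ with $|p-y|\le1$. In polar coordinates $p+\tau e$, $|e|=1$, the volume element is $m\tau^{m-1}d\tau\,\nu(de)$ for a probability $\nu$.

Let $A$ be the set of $x\in E$ with $|x|\le16$ and $|x-c(|x-y|)|\le1$. On $A$, the value $t=|x-y|$ lies in an interval $T\subset[0,\infty)$ of length at most $32$. Along a ray, $t(\tau)=|p+\tau e-y|$ is convex and $|t(\tau)-\tau|\le1$. For $\tau\ge4$ its slope is therefore at least $(t(\tau)-t(0))/\tau\ge1/2$. If $p+\tau e\in A$ and $t=t(\tau)$, then $e$ belongs to

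$$\Sigma_t=\{e:|p+(t+1)e-c(t)|\le3\}.$$

Changing variables from $\tau$ to $t$ gives

$$\operatorname{vol}A\le4^m+2\int_Tm(t+1)^{m-1}\nu(\Sigma_t)\,dt.$$

The integrand is at most the volume of $\{p+\tau e:e\in\Sigma_t,\ t+1\le\tau\le t+2\}$. This set lies within $4$ of $c(t)$, so it has diameter at most $8$ and volume at most $8^m$. Thus $\operatorname{vol}A\le65\cdot8^m$. Divide by $16^m$. ∎

**Proof of Lemma 4.2.** Put $L=2^{\lambda+3}$ and $\kappa=4^{-L}$. Let $X_1,\dots,X_m$ be independent, each equal to $4^l$ with probability $4^{-l}$ for $1\le l\le L$, and to $0$ otherwise. Since $EX_j=L$, the event

$$A=\{3mL/4\le\textstyle\sum X_j\le2mL\}$$

has probability tending to one as $m\to\infty$. Put $\xi=X/(2mL)$ on $A$, and $\xi=0$ elsewhere. After rescaling, we must bound the chance that $A$ occurs and a search for $X$ comes within $mL/4$ of it.

For reals $x\ge0$ and $y$, put $g(x,y)=x$ if $|x-y|<x/2$, and $g(x,y)=0$ otherwise. Then $|x-y|\ge(x-g(x,y))/2$. So on $A$, success of the $i$th point requires

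$$G_i:=\sum_jg(X_j,Y_{ij})\ge mL/4,$$

where $Y_{ij}$ is the $j$th coordinate of $Y_i$. For each $y$, at most one $l$ has $g(4^l,y)\ne0$. As $e^u-1\le2u$ on $[0,1]$, it follows that for every set $H$,

$$E[e^{\kappa g(X_1,y)};X_1\in H]\le P\{X_1\in H\}+2\kappa.\tag{4.2}$$

The distance from $X$ to a point $y\in R^m$ is $\sum s_jX_j-\sum s_jy_j$, where $s_j=1$ if $X_j\ge y_j$ and $s_j=-1$ otherwise. The first sum is an integer of modulus at most $4^Lm$. Prescribe such an integer in advance for each evaluation, and run the search with these in place of the true ones. For each $X$, the real search agrees with one of these $(2\cdot4^Lm+1)^\lambda$ simulations.

A simulation sees only the signs $s_j$. Its $i$th point is therefore constant on the boxes of a partition formed in $i-1$ rounds, each of which cuts every box once in every coordinate. (Empty boxes are kept.) Give the box $H_1\times\cdots\times H_m$ the weight

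$$\prod_j\big(P\{X_j\in H_j\}+c\big),$$

where $c$ starts at $2^i\kappa$ and is halved in each round. Expanding the product shows that a round preserves the total weight. At the end $c=2\kappa$, so (4.2) and independence give

$$Ee^{\kappa G_i}\le(1+2^i\kappa)^m\le\exp(2^\lambda\kappa m).$$

Since $L/4=2^{\lambda+1}$, Markov's inequality gives $P\{G_i\ge mL/4\}\le e^{-\kappa m}$ for each simulation. The real search thus succeeds with probability at most

$$P(A^c)+\lambda(2\cdot4^Lm+1)^\lambda e^{-\kappa m},$$

which tends to zero as $m\to\infty$. ∎

Theorems 1 and 3 establish the infinite dimensional half of (1.3). Here is the other half.

**Theorem 4.** *Let $B$ be a real normed space of dimension $d$, where $3\le d<\infty$.*

*(a) For each $\eta>0$ there is a norm with $|x|\le\|x\|\le(1+\eta)|x|$ such that, for every $\delta>0$, some search using three evaluations has $P\{Y_4=\theta\}\ge1-\delta$ for all $\theta$.*

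*(b) For every norm and every search using two evaluations, $P\{Y_i=\theta\text{ for some }i\}=0$ for Lebesgue almost every $\theta$.*

**Proof.** (a) Steps 1–3 of the proof of Theorem 1 apply. Take $Y_1=Z$, $Y_2=Z-sv$ and $Y_3=Z+p$, where $p=(D_1/b)v$ is computed from the first two values (put $p=0$ if $b=0$). If $x=\theta-Z$ is regular, the third value $\|x-p\|$ is positive and fixes $r$ in (3.5). So the three values determine $x$ among regular points, and we conclude as in Step 5.

(b) Fix the seed and $i$. By Fubini's theorem it suffices to show that $\{\theta:Y_i=\theta\}$ is null. On this set $(D_1,D_2)$ is one-to-one. Use polar coordinates about $Y_1$, noting that $Y_2$ is constant on each sphere. After translation and scaling, the following remains to be shown. If $\varphi(x)=|x-y|$ is one-to-one on a Borel subset $A$ of the unit sphere $\Sigma$, then the cone over $A$ is null. We may assume $y\ne0$.

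The coarea formula on the Lipschitz surface $\Sigma$ (Federer, 1969, 3.2.22) gives

$$\int_A|\nabla^\Sigma\varphi|_2\,d\mathcal H^{d-1}=\int\mathcal H^{d-2}(A\cap\varphi^{-1}(t))\,dt=0,$$

since $d\ge3$. Here the gradient and the Hausdorff measures are Euclidean. Discard an $\mathcal H^{d-1}$-null Borel subset of $A$. At each remaining $x$, the sphere has a tangent hyperplane $\{f=1\}$, with $|f|=1$, along which $\varphi$ has derivative zero. By convexity $x$ minimizes $\varphi$ on that hyperplane, so

$$\varphi(x)=|1-f(y)|.\tag{4.3}$$

If $f(y)\ge1$, then $|y|\ge f(y)=1+\varphi(x)\ge|y|$. Hence $\varphi(x)=|y|-1$, which happens for at most one $x\in A$.

If $f(y)<1$ and $x\notin Ry$, then $x'=(x-y)/\varphi(x)$ is a unit vector different from $x$, with $f(x')=1$. So $[x,x']$ is a nondegenerate segment of the unit circle in the plane $\Pi$ spanned by $x$ and $y$. In a given plane only countably many lines contain such a segment. Each of these lines determines $f$ on $\Pi$, hence $\varphi(x)$ by (4.3), and hence $x$.

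Thus $A$ meets every plane containing $Ry$ in a countable set. Integration in cylindrical coordinates about $Ry$ shows that the cone over $A$ is null. ∎

**Remarks 4.1.** (a) Theorems 1 and 2 concern exact values, and are not proposals for computation. Suppose the $n$th search receives its values rounded to a finite set fixed in advance, however large. Its possible points then form a finite list depending only on the seed, and Theorem 3(i) applies. What the examples show is that an extension of Millar's theorem to two or more evaluations must assume something about the precision or about the particular norm. No hypothesis on the isomorphism class of $B$ will do.

(b) The random seed cannot be removed. Ullrich (2026, Theorem 1) proves that $k$ adaptive continuous measurements agree at some antipodal pair of the unit sphere of any $m$-dimensional normed space, if $2^k\le m$. In infinite dimension, every nonrandom search therefore stays at distance at least one from some unit vector.

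(c) The norm (3.2) is neither smooth nor strictly convex. We have not characterized the norms for which finitely many evaluations suffice. Example 2.1 shows that the property can be gained by an arbitrarily small perturbation, even among norms invariant under permutations and changes of sign.
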